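# Solving the dynamic user equilibrium problem exactly via sequential shortest paths for one-to-many and many-to-one horizontal queuing networks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Lespiau, Samaranayake and Bayen decomposed the dynamic user equilibrium (DUE) problem for the cell transmission model into a sequence of static problems when the network consists of independent parallel roads. This article obtains a decomposition for any network topology, with merges, diverges, cycles and spillback, provided that there is a single origin or a single destination. As in their work, departures are fixed and a cell is crossed in one time step at free flow. Cells are exactly first-in first-out, and junctions allow all turns and follow the incremental transfer rule with prescribed priorities. Split ratios may change within a time step, and we prove that the decomposition fails without this freedom. Under these assumptions an exact DUE exists. For $m$ cells, $K$ demand groups and $h$ time steps until the network clears, it is obtained from at most $K+2mh$ static problems in $O((K+mh)\,m\log m)$ arithmetic operations.

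## 1 INTRODUCTION

In a *dynamic user equilibrium* (DUE), the time-dependent form of Wardrop's principle (*1*), no traveler can arrive sooner by changing routes. The *cell transmission model* (CTM) (*2, 3*) is a standard setting for this problem because its queues occupy space and block upstream junctions. On general networks, the CTM equilibrium has been written as a variational inequality (*4*) and as a complementarity problem (*5*), and these are solved iteratively. Lespiau, Samaranayake and Bayen (*6*) proved that on independent parallel roads later departures do not affect earlier ones, so that the DUE is a sequence of static problems. They noted that few networks have this property.

For point queues, sequential constructions go back to Kuwahara and Akamatsu (*7*). In continuous time, an equilibrium is built from phases, each described by a static *thin flow* (*8, 9*). Cominetti et al. (*10*) recently showed that one phase can be computed in strongly polynomial time, while pointing out that the number of phases can be exponential or infinite. Sering and Vargas Koch (*11*) proved existence with spillback and kinematic waves for one origin-destination pair. They compute a phase by a mixed integer program and give no bound on the number of phases.

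The closest algorithms are greedy. Waller and Ziliaskopoulos (*12*) and Nezamuddin et al. (*13*) assign vehicles to successive shortest paths in the time-expanded CTM network, which gives a user optimal assignment for one destination. Merge capacity is then allocated by the order of assignment rather than by a prescribed junction rule, and with several destinations the trajectories can violate the first-in first-out (FIFO) property (*13*). For indivisible vehicles, Cao et al. (*14*) and Satsukawa et al. (*15*) construct equilibria one vehicle at a time. We borrow successive shortest paths from (*12*) and extension by phases from (*8*). From (*14*), which treats point queues, we borrow the backward trace guided by priorities and the aim of making assigned agents immune to the choices of all others.

This article removes the parallel network hypothesis of (*6*). For one-to-many and many-to-one demand, we construct an exact DUE under a fixed junction rule that includes Daganzo's priority merge and FIFO diverge. The work is polynomial in the numbers of cells, demand groups and time steps. To our knowledge, no exact algorithm with such a bound was known for divisible traffic with spillback under these junction rules. The main difficulty is that an agent who waits at a diverge blocks other routes, and this changes the shortest paths that caused the wait. Lemma 3.1 resolves this circularity without a fixed point theorem.

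Our equilibrium condition differs from that of (*6*), where one split per time step equalizes *average* travel times. Here almost every individual agent takes a fastest path, and the split may change within a step. Proposition 3.1 shows that the averaged version of the decomposition is already false for two routes with a common bottleneck.

Section 2 defines the model. Section 3 constructs the equilibrium and proves the decoupling. Section 4 bounds the computation and gives an example.

## 2 PRELIMINARIES

### Notations

Traffic is measured in vehicles and time in steps $t=0,1,\dots$

| Symbol | Meaning |
|---|---|
| **Constants** | |
| $m$, $K$, $Q$ | Number of cells, number of demand groups, total demand |
| $T$ | Number of departure steps |
| $F_i,\ N_i\in(0,\infty]$ | Outflow capacity and jam content of cell $i$ |
| $\alpha_i>0$ | Priority of cell $i$ at its downstream junction |
| $\mathrm{tl}(i),\ \mathrm{hd}(i)$ | Upstream and downstream junctions of cell $i$ |
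| **Sets** | |
| $I(v),\ O(v)$ | Cells entering and leaving junction $v$ (both nonempty) |
| **Variables** | |
| $n_i(t)$ | Content of cell $i$ at the start of step $t$ |
| $x_i(t),\ y_i(t)$ | Inflow and outflow of cell $i$ during step $t$ |
| $\delta_i(t),\ \sigma_i(t)$ | Demand and supply of cell $i$ |

A cell is a *buffer* (no upstream junction), a *sink* (no downstream junction) or a *road cell* (both junctions). A *path* is a sequence of distinct cells, ending in a sink, in which each cell starts at the junction where the previous one ends. Thus all turns are allowed.

### Dynamics model

**Assumption 2.1 (Supply and demand)** *We have $\delta_i(t)=\min(n_i(t),F_i)$ and $\sigma_j(t)=S_j(n_j(t))$, where*

$$0<S_j(n)\le N_j-n\ \text{ for } n<N_j,\qquad S_j(N_j)=0\ \text{ if } N_j<\infty. \tag{1}$$

*There is $\kappa>0$ such that $F_i\ge\kappa$, and $S_j(n)\ge\kappa$ for $n\le\kappa$. Sinks have $N_j=\infty$ and, by convention, $n_j\equiv0$.*

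The form of $\delta_i$ is Requirement 3.2 of (*6*): free-flow traffic crosses a cell in one step. The trapezoidal diagram is the case $S_j(n)=\min(F_j,\omega_j(N_j-n))$, where $\omega_j\in(0,1]$ is the ratio of the wave speed to the free-flow speed.

**Definition 2.1 (Demand)** *Each demand group has a positive mass, an origin cell, a departure step in $\{0,\dots,T-1\}$, and a probability vector $\beta$ on the sinks reachable from its origin. A group appears in its origin at the start of its departure step. The groups of an origin are lined up in a given order, with nondecreasing departure steps.*

*An origin is a buffer or a road cell. The groups of a road cell $j$ are its initial content: they have departure step $0$ and total mass at most $N_j$.*

**Assumption 2.2 (Demand pattern)** *Either there is one origin and it is a buffer (one-to-many), or there is one sink (many-to-one).*

The networks of (*6*) are a special case, up to two extra steps per trip. Their per-path buffers and sinks become road cells with infinite storage, placed between one buffer and one unrestricted sink.

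**Definition 2.2 (Agents and split ratios)** *An agent is a triple $(o,\nu,p)$, where $\nu$ is a place in the line of origin $o$, measured by the mass ahead, and $p$ is a path from $o$. Split ratios are measurable functions $\gamma_p(o,\nu)\ge0$ whose sum over the paths ending at $d$ is the value $\beta_d$ of the group containing $\nu$. Agents carry the mass $\gamma_p(o,\nu)\,d\nu$, and "almost every" refers to this measure.*

Agents with $\gamma_p(o,\nu)=0$ are *probes*. They move by the same rules as the others and measure the travel times of unused paths.

We use exact FIFO; see (*18*) for the variants used in the CTM. Let $U_i(t)$ be the mass that has appeared in or entered cell $i$ by the start of step $t$, and let $V_i(t)$ be the mass that has left it. Each agent has a *rank* in her current cell, equal to $\nu$ in her origin. Her *position* is $q=\max(0,\text{rank}-V_i(t))$ and her *level* is $q/\alpha_i$.

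Junctions follow the incremental transfer principle (*16, 17*). During a step, each incoming cell releases agents in order, at a rate proportional to its priority. It stops when its demand is exhausted or its leading traffic is bound for a cell whose supply is used up. The level is the clock of this process, and $\lambda_j$ below is the level at which cell $j$ closes.

**Definition 2.3 (Junction rule)** *Fix a junction $v$ and a step $t$. Given outflows $(y_i)_{i\in I(v)}$, let $G_j(\lambda)$ be the mass of agents bound for $j\in O(v)$ with $q<\min(y_i,\alpha_i\lambda)$, summed over $i\in I(v)$. The outflows and the closing levels $\lambda_j\in[0,\infty]$ solve*

$$\lambda_j=\inf\{\lambda\ge0 : G_j(\lambda)\ge\sigma_j(t)\}, \tag{2}$$

$$y_i=\max\{y\in[0,\delta_i(t)] : \text{almost every agent in } i \text{ with } q<y \text{ has } q/\alpha_i<\lambda_{\rm next}\}, \tag{3}$$

*where $\lambda_{\rm next}$ is the closing level of the agent's next cell. An agent in $i$ bound for $j$ crosses $v$ during step $t$ if and only if*

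$$q\le y_i,\qquad q<F_i,\qquad q/\alpha_i<\lambda_j. \tag{4}$$

*She is then in $j$ from step $t+1$, with rank $U_j(t)+G_j(q/\alpha_i)$.*

By induction on $t$, the ranks of the mass in a non-sink cell $i$ fill $[V_i(t),U_i(t)]$ with unit density. In particular $n_i=U_i-V_i$, each $G_j$ is continuous, and $x_j(t)\le\sigma_j(t)$.

For two cells in series the rule gives $y=\min(\delta,\sigma)$. At a merge it gives the priority rule of (*3*). At a diverge with evenly mixed turning fractions $f_j$ it gives the FIFO rule $y=\min(\delta,\min_j\sigma_j/f_j)$.

**Lemma 2.1** *Equations (2) and (3) have exactly one solution.*

**Proof:** By (3), for any $\mu$ the numbers $\min(y_i,\alpha_i\mu)$ depend only on the numbers $\min(\lambda_k,\mu)$. Hence so do the functions $G_j$ on $[0,\mu]$.

For existence, start with all $\lambda_j=\infty$ and compute $y$ from (3). Among the cells not yet fixed, take one for which the right side of (2) has the smallest value $\mu$. If $\mu$ is finite, fix $\lambda_j=\mu$, recompute $y$ and repeat. This changes no $G_k$ on $[0,\mu]$. So the fixed values are nondecreasing and continue to satisfy (2), and the process ends at a solution.

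For uniqueness, suppose that two solutions have $\lambda\ne\lambda'$. Let $\mu$ be the least value of $\min(\lambda_j,\lambda'_j)$ over the cells where they differ, say $\mu=\lambda_j<\lambda'_j$. Then $G'_j(\mu)=G_j(\mu)\ge\sigma_j(t)$, so $\lambda'_j\le\mu$, a contradiction. ∎

Split ratios therefore determine the trajectories of all agents. We call these trajectories the *loading*.

### Problem definition

**Definition 2.4 (User equilibrium)** *Split ratios form a DUE if almost every agent $(o,\nu,p)$ reaches her sink, and no agent $(o,\nu,p')$ enters that sink at an earlier step or with a smaller rank.*

Because of the condition on ranks, a DUE remains exact if arrival times are interpolated along the cumulative arrival curve. It does not rely on ties created by rounding to whole steps.

**PROBLEM STATEMENT:** Given the network and the demand groups, find split ratios that form a DUE.

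## 3 SPLIT RATIO OPTIMIZATION

### Decomposition of the DUE

**Theorem 3.1 (Sequential solution)** *Under Assumptions 2.1 and 2.2 and the junction rule of Definition 2.3, Algorithm 2 below terminates, and its output has the following properties.*

1. *It is a DUE.*
2. *The network clears in $h\le T+m+mQ/\kappa$ steps.*
3. *It consists of at most $K+2mh$ batches of agents. Each batch has constant split ratios, obtained from one static problem.*
4. *In the one-to-many case, the split ratios of the agents departing by step $k$ do not depend on later demand. For almost all of these agents, the trajectory depends neither on later demand nor on the paths that later agents take.*

We first construct a *schedule*, which prescribes a path and crossing steps for each agent. We then prove that the loading reproduces it.

### The static problem

Suppose that an initial part of the line of each origin has been scheduled. Write $\hat x,\hat y,\hat n$ for the flows and contents of the scheduled agents alone, and $\hat\sigma_j(t)=S_j(\hat n_j(t))$. The static problem has the following data.

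- $\mathscr O$ is the set of origins that still have unscheduled agents, and $O^*(v)=O(v)\setminus\mathscr O$.
- $k_o$ is the departure step of the first unscheduled agent of $o\in\mathscr O$.
- $\beta$ is the destination vector of that agent's group. By Assumption 2.2 it does not depend on $o$.
- $b_i$ is the least $t\ge0$ such that no scheduled agent leaves $i$ after step $t$ and $\hat y_i(t)<F_i$.
- $g_j$, for a non-buffer $j\notin\mathscr O$, is the least $t\ge0$ such that no scheduled agent enters $j$ after step $t$ and $\hat x_j(t)<\hat\sigma_j(t)$.

Given integers $c_v\ge0$, called *holds*, define labels by

$$e_i=\begin{cases}k_i & i\in\mathscr O,\\ \infty & i \text{ a buffer not in }\mathscr O,\\ \max(\ell_{\mathrm{tl}(i)},g_i)+1&\text{otherwise,}\end{cases}\qquad r_i=\max(e_i,b_i),\qquad \ell_v=\max\Big(c_v,\min_{i\in I(v)}r_i\Big). \tag{5}$$

The next agents can be in cell $i$ at step $e_i$, are ready to leave it at step $r_i$, and cross $v$ at step $\ell_v$.

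Which of the $r_i$ and $\ell_v$ are at most $t$ is determined by which of the $\ell_v$ are at most $t-1$. Hence (5) has a unique solution in $\mathbb N\cup\{\infty\}$, this solution is nondecreasing in $c$, and Dijkstra's algorithm computes it.

The set $\mathscr U$ of *used* cells is the smallest set with two properties:

- It contains the sinks with $\beta_d>0$.
- If it meets $O^*(v)$, it contains every $i\in I(v)$ with $r_i\le\ell_v$. In this case $v$ is also called used.

Used cells and junctions have finite labels. Indeed, take a path from $\mathscr O$ to a sink with $\beta_d>0$. Its labels are finite from its last cell in $\mathscr O$ onward, and finiteness then propagates backward from the sinks through $\mathscr U$.

**Algorithm 1** (Static problem)

1. Set $c=0$.
2. Compute the labels (5) and the set $\mathscr U$.
3. If some junction $w$ has a cell $j^*\in\mathscr U\cap O^*(w)$ with $g_{j^*}>\ell_w$, set $c_w=g_{j^*}$ and return to 2. Otherwise stop.

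A hold represents FIFO blocking by traffic that waits for $j^*$. A later hold could conceivably divert this traffic and leave the earlier hold without a cause. Part (b) of the next lemma excludes this.

**Lemma 3.1** *Algorithm 1 sets at most $m$ holds. When it stops:*

*(a) $g_j\le\ell_v$ for every $j\in\mathscr U\cap O^*(v)$;*

*(b) if $\ell_v>\min_{i\in I(v)}r_i$, then $g_j=\ell_v$ for some $j\in\mathscr U\cap O^*(v)$.*

**Proof:** Holds only increase, so a cell plays the role of $j^*$ at most once. Part (a) is the stopping condition. Part (b) is vacuous for $c=0$, and we show that each update preserves it. Primes denote values after the update at $w$.

For $t<\ell_w$, induction on $t$ shows that the same junctions have a label at most $t$ before and after the update. Thus the same cells have $r_i\le\ell_w$. It follows that $\ell'_w=g_{j^*}$ and $e'_{j^*}=e_{j^*}$.

*Claim: every $j\in\mathscr U\setminus\mathscr O$ with $e'_j=e_j$ belongs to $\mathscr U'$.*

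We use downward induction on $e_j$. The claim is clear for sinks. Otherwise let $v=\mathrm{hd}(j)$. Since $r'_j=r_j\le\ell_v\le\ell'_v$, it suffices to show that $v$ remains used. If $v=w$, let $k=j^*$. If $v\neq w$, then $\ell'_v\le\max(c_v,r_j)\le\ell_v$, and we let $k$ be any cell of $\mathscr U\cap O^*(v)$. In both cases $e'_k=e_k>\ell_v\ge e_j$. So $k\in\mathscr U'$ by induction, which proves the claim.

The claim applies to $j^*$, which gives (b) at $w$. Now let $v\ne w$ satisfy $\ell'_v>\min r'_i$. Then $\ell'_v=c_v>\min r_i$, so $\ell_v=c_v$ as well. By (b) before the update, some $j\in\mathscr U\cap O^*(v)$ has $g_j=c_v$. This cell has $e'_j=e_j$, so it remains used. ∎

### Greedy algorithm

The output of Algorithm 1 defines a random path, drawn backward. Start at sink $d$ with probability $\beta_d$. From a cell $j\notin\mathscr O$ with $v=\mathrm{tl}(j)$, move to $i\in I(v)\cap\mathscr U$ with probability

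$$\alpha_i/A_v,\qquad A_v=\sum_{i'\in I(v)\cap\mathscr U}\alpha_{i'}.$$

The labels $e_i$ strictly decrease along this walk, so it repeats no cell and stops in $\mathscr O$. Let $z_i$ and $Z_v$ be the probabilities that it visits cell $i$ and crosses junction $v$. They are positive exactly on the used cells and junctions, where

$$z_d=\beta_d,\qquad Z_v=\sum_{j\in \mathscr U\cap O^*(v)}z_j,\qquad z_i=\frac{\alpha_iZ_v}{A_v}\quad(i\in I(v)\cap\mathscr U). \tag{6}$$

A *batch* of mass $\theta$ takes the next $z_o\theta$ units from the line of each $o\in\mathscr O\cap\mathscr U$. Their split ratios are the law of the random path, conditioned on its origin being $o$. By Assumption 2.2, these ratios respect the destination vectors.

The batch is scheduled to cross each used junction $v$ at step $\ell_v$. By Lemma 3.1(a), it occupies a used non-sink cell $i$ from step $e_i$ to step $\ell_{\mathrm{hd}(i)}\ge e_i$. We take the largest $\theta$ such that

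$$\begin{aligned}
z_i\theta&\le F_i-\hat y_i(\ell_{\mathrm{hd}(i)}) && i\in\mathscr U \text{ not a sink},\\
z_j\theta&\le \hat\sigma_j(\ell_{\mathrm{tl}(j)})-\hat x_j(\ell_{\mathrm{tl}(j)}) && j\in\mathscr U\setminus\mathscr O,\\
z_o\theta&\le \text{remaining mass of the first unfinished group of } o && o\in\mathscr U\cap\mathscr O.
\end{aligned} \tag{7}$$

**Algorithm 2** (DUE) Start with the empty schedule. While $\mathscr O\neq\emptyset$, run Algorithm 1 and append the batch given by (6) and (7).

The labels of a batch are those at the end of its run of Algorithm 1. We also write $R_i=\max(r_i,\ell_{\mathrm{hd}(i)})$.

**Lemma 3.2 (Feasibility and order)**

*(a) Every batch has $\theta>0$, and the schedule always satisfies $\hat y_i\le F_i$ and $\hat x_j\le\hat\sigma_j$.*

*(b) The labels $r'_i$ of the next batch satisfy $r'_i\ge R_i$, even before any hold is set. The labels $e_i,r_i,R_i,\ell_v$ are nondecreasing from batch to batch.*

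**Proof:** (a) We use induction on the batches. We have $\hat y_i(t)<F_i$ for all $t\ge b_i$. For $t>g_j$ we have $\hat x_j(t)=0$, and (1) gives

$$\hat n_j(t)\le\hat n_j(g_j)+\hat x_j(g_j)<N_j .$$

Hence $\hat x_j(t)<\hat\sigma_j(t)$ for all $t\ge g_j$. With Lemma 3.1(a), all right sides in (7) are therefore positive.

A batch that enters $j$ at step $t\ge g_j$ changes $\hat\sigma_j$ only after $t$, where $\hat x_j=0$. A batch that starts in a road cell changes the supply of a cell that no scheduled agent has entered. So (7) preserves both inequalities, and (1) then keeps $\hat n_j\le N_j$.

(b) If $i$ is used, then $r'_i\ge b'_i\ge\ell_{\mathrm{hd}(i)}=R_i$. If $i$ is unused, its data do not change and $R_i=r_i$. This equality follows from the definition of $\mathscr U$ when $\mathrm{hd}(i)$ is used, and from Lemma 3.1(b) otherwise.

We show by induction on $t$ that $r'_i\le t$ implies $R_i\le t$. The only case left is an unused road cell $i\notin\mathscr O$. If $r'_i\le t$, some $k\in I(\mathrm{tl}(i))$ has $r'_k\le t-1$. Then $\ell_{\mathrm{tl}(i)}\le R_k\le t-1$, and so $R_i=r_i\le t$.

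Thus $r'_i\ge R_i$, which gives the monotonicity of $r_i$, $R_i$ and $\ell_v$. The numbers $k_i$ and $g_i$ are nondecreasing. When an origin leaves $\mathscr O$, its label $e_i$ either becomes $\infty$ or rises from $0$. Hence $e_i$ is nondecreasing too. ∎

In particular, batches enter and leave every cell in the order of their creation.

**Lemma 3.3 (Every wait has a cause)** *Let $i\in I(v)$, and suppose that some batch has $e_i\le t<\ell_v$. Let $B$ be the first batch with $R_i>t$. For the schedule preceding $B$, one of the following holds.*

*(a) $\hat y_i(t)=F_i$.*

*(b) $B$ uses $i$, has $r_i\le t<\ell_v$, and uses a cell $j\in O^*(v)$ with $\hat x_j(t)=\hat\sigma_j(t)$. Neither $B$ nor a later batch crosses $v$ at step $t$ or changes $\hat n_j(t)$.*

**Proof:** $B$ is no later than the given batch, so it has $e_i\le t$. All earlier batches have $\ell_v\le R_i\le t$.

Suppose that (a) fails. Then $B$ has $b_i\le t$, and so $r_i\le t<R_i=\ell_v$. Lemma 3.1(b) gives a used $j\in O^*(v)$ with $g_j=\ell_v>t$, so $v$ and $i$ are used. No earlier batch enters $j$ after $t$, so $g_j>t$ forces $\hat x_j(t)=\hat\sigma_j(t)$. Finally, $B$ and all later batches have $\ell_v>t$ and do not start in $j$. ∎

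**Lemma 3.4 (Termination)** *Algorithm 2 stops. If $h-1$ is the last scheduled crossing step, then $h\le T+m+mQ/\kappa$ and there are at most $K+2mh$ batches.*

**Proof:** Consider the schedule after any number of batches. Say that an agent *waits* at step $t$ if she is in a non-sink cell and does not leave it. We claim that a mass of at least $\kappa$ crosses some junction at every step at which someone waits.

Apply Lemma 3.3 to the earliest batch that waits at step $t$. In case (a) the claim is immediate. In case (b), $B$ itself waits, so it is that earliest batch. If $\hat n_j(t)\le\kappa$, then $\hat x_j(t)=\hat\sigma_j(t)\ge\kappa$. Otherwise $j$ contains a mass greater than $\kappa$ from batches before $B$. None of these waits, so all of this mass leaves $j$.

Each agent crosses fewer than $m$ junctions. Hence waiting occurs at no more than $mQ/\kappa$ steps. An agent departs by step $T-1$ and then moves or waits at each step until she arrives. This gives the bound on $h$.

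Each batch makes an inequality of (7) tight. It therefore finishes a group, or exhausts the outflow capacity or the supply of a cell at a step below $h$. Each such event happens at most once, since $b_i$ or $g_j$ then moves past that step and never decreases. ∎

### Time decoupling

We give the agents an *index* in $[0,Q)$. Suppose that a batch is appended when a total mass $u_0$ has been scheduled, of which $\nu_o$ comes from origin $o$. For each origin that the batch uses and each $0\le s<\theta$, the agents $(o,\nu_o+z_os,p)$ get the index $u_0+s$.

Let $x^u,y^u,\sigma^u$ be the scheduled quantities that count only the indices below $u$. Let $M_i(u)$ be the scheduled mass with index below $u$ whose path contains $i$. Let $\Lambda^u_v(t)$ be the integral of $Z_v/A_v$ over the indices below $u$ whose batch crosses $v$ at step $t$. For $i\in I(v)$,

$$y_i^u(t)=\alpha_i\Lambda_v^u(t)\quad\text{if the batch containing } u \text{ has } r_i\le t. \tag{8}$$

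Indeed, by Lemma 3.2(b), every batch up to this one that crosses $v$ at step $t$ has $r_i\le t=\ell_v$. It therefore uses $i$, and (6) applies.

Identity (8) says that all ready cells at a junction are at the same level. This is what prevents overtaking at merges.

**Theorem 3.2 (Decoupling)** *Under the hypotheses of Theorem 3.1, let $u$ be an interior index of a batch, and let $e_i,\ell_v$ be the labels of this batch. Take any split ratios that agree with those of Algorithm 2 at the indices below $u$. Call an agent early if her index is below $u$, and late otherwise. In the loading:*

*(i) almost every early agent follows the schedule, and has rank $M_i(u')$ in each cell $i$ of her path, where $u'$ is her index;*

*(ii) every late agent, probes included, has rank at least $M_i(u)$ in each cell $i$ that she visits, is not in $i$ before step $e_i$, and crosses no junction $v$ before step $\ell_v$.*

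**Proof (by induction on the step $t$):** Unless stated otherwise, all labels and data are those of the batch containing $u$. Early probes and null sets of early agents affect no flow, so we ignore them.

**a) Origins.** An early agent appears in her origin $o$ on schedule, with rank $M_o(u')$. A late agent has her origin in $\mathscr O$, appears no earlier than $k_o=e_o$, and has rank at least $M_o(u)$.

If a late agent enters a road cell $j\in\mathscr O$, then $e_j=0$ and her rank is at least the initial content of $j$, which is at least $M_j(u)$. No early agent enters such a cell. So ranks and entry steps need checking only for the cells of $O^*(v)$.

Assume (i) and (ii) up to the start of step $t$, and fix a junction $v$. Call an early agent *due* if she is scheduled to cross $v$ at step $t$. Put $\Lambda=\Lambda^u_v(t)$.

**b) Positions and levels when $t\le\ell_v$.** No late agent has crossed $v$ yet. Therefore $V_i(t)$ counts only early agents for $i\in I(v)$. For $j\in O^*(v)$, so does $U_j(t)$, and $\sigma_j(t)=\sigma_j^u(t)$.

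Batches leave cell $i$ in order. Hence its due agents fill the positions $[0,y^u_i(t))$, and its other agents have positions at least $y^u_i(t)$. A due agent of index $u'$ has position $y_i^{u'}(t)$. By (8), her level is $\Lambda_v^{u'}(t)$. This level is the same in every incoming cell, and among due agents it increases strictly with the index.

Let $\hat G_j(\lambda)$ be the mass of due agents bound for $j$ with level below $\lambda$. Then $\hat G_j(\Lambda)=x_j^u(t)$. For a due agent of index $u'$ bound for $j$,

$$\hat G_j\big(\Lambda_v^{u'}(t)\big)=x_j^{u'}(t)<x_j^u(t)\le\sigma_j(t). \tag{9}$$

If she crosses and $G_j=\hat G_j$ on $[0,\Lambda]$, her new rank is $U_j(t)+x_j^{u'}(t)=M_j(u')$, as (i) requires.

**c) The case $t<\ell_v$.** We check that $y_i=y_i^u(t)$ solves the junction equations. With these outflows $G_j=\hat G_j$. Define $\lambda_j$ by (2). By (9) and continuity, every due agent has a level below the closing level of her next cell. So the right side of (3) is at least $y_i^u(t)$.

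If cell $i$ contains only due agents, then $\delta_i(t)=y_i^u(t)$ and (3) holds. Otherwise it contains a waiting early agent or a late agent. Her own batch, or the batch containing $u$ if she is late, has $e_i\le t<\ell_v$. So Lemma 3.3 applies, with $B$ no later than the batch containing $u$.

- In its case (a), $y_i^u(t)=F_i$. Then (3) holds, and (4) lets only the due agents leave $i$.
- In its case (b), the early agents of $B$ in cell $i$ fill an interval of positions of positive length, starting at $y_i^u(t)$. A constant positive fraction of them is bound for a cell $j$ with $\hat G_j(\Lambda)=\sigma_j(t)$. By (8) applied to $B$, we have $\lambda_j\le\Lambda=y_i^u(t)/\alpha_i$. So no larger value of $y_i$ is admissible, and (3) holds. Late agents lie behind this interval, so they do not cross.

By Lemma 2.1 this is the actual solution. The due agents cross with the required ranks, almost all other early agents stay, and all late agents stay.

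**d) The case $t=\ell_v$.** All early agents in the cells of $I(v)$ are now due. If $i\in I(v)$ contains a late agent, then $e_i\le t$, and there are two possibilities.

- If $b_i>t$, then $y_i^u(t)=F_i$, because no earlier batch leaves $i$ after step $\ell_v$. Her position is at least $F_i$, so she does not cross.
- Otherwise $r_i\le t$, and by (8) her level is at least $\Lambda$.

The actual solution therefore satisfies $G_j\le\hat G_j$ on $[0,\Lambda]$. By (9), every due agent has a level below the closing level of her next cell, so (3) gives $y_i\ge y_i^u(t)$. Thus the due agents cross, and $G_j=\hat G_j$ on $[0,\Lambda]$.

A late agent who enters $j\in O^*(v)$ gets a rank of at least $U_j(t)+x_j^u(t)=M_j(u)$. If $g_j>t$, then $x_j^u(t)=\sigma_j(t)$, because no earlier batch enters $j$ after $t$. In that case $\lambda_j\le\Lambda$ and no late agent enters $j$. So a late entry implies $t+1\ge e_j$.

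**e) The case $t>\ell_v$.** Every early agent whose path crosses $v$ has already crossed it. A late agent entering $j\in O^*(v)$ therefore gets a rank of at least $U_j(t)\ge M_j(u)$.

If $t<g_j$, then no late agent has been in $j$, and the definition of $g_j$ gives $\sigma_j(t)=\sigma_j^u(t)=x_j^u(t)=0$. So $\lambda_j=0$ and nobody enters $j$. Again a late entry implies $t+1\ge e_j$. ∎

**Proof of Theorem 3.1:** Load the split ratios of Algorithm 2. Apply Theorem 3.2(i) along a sequence of indices increasing to $Q$. It shows that almost every agent follows the schedule. Parts 2 and 3 then follow from Lemma 3.4.

Almost every agent $(o,\nu,p)$ has an index $u$ interior to a batch. She enters her sink $d$ during step $\ell_{\mathrm{tl}(d)}=e_d-1$, with rank $M_d(u)$. Any alternative $(o,\nu,p')$ is late with respect to $u$. By Theorem 3.2(ii), it enters $d$ neither earlier nor with a smaller rank. This proves part 1.

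With one origin, each iteration of Algorithm 2 reads only the first unfinished group. So the batches departing by step $k$ do not depend on later demand. Theorem 3.2(i), with $u$ increasing to the total mass of these batches, gives the rest of part 4. ∎

### One split per time step is not enough

As in (*6*), call split ratios an *averaged equilibrium* if they are constant within each departure step and, for each such step, the used paths have the least mean arrival step. For an unused path the mean is taken over its probes.

Consider a buffer $o$, a sink $d$ and the two paths $P_1=(o,1,d)$ and $P_2=(o,2,3,d)$. All priorities equal $1$. The sink has supply $2$, and all other capacities and supplies are infinite.

**Proposition 3.1** *Let a mass of $6$ depart at step $0$ in this network. Averaged equilibria exist. If any positive mass is added at step $1$, none of them extends to an averaged equilibrium of the two-step problem.*

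**Proof:** Let $s$ be the mass of the first group on $P_2$. Without the second group there are three cases.

- If $s\le1$, then $P_2$ delivers its traffic at step $2$, and $P_1$ delivers $2$, $2-s$ and $2$ at steps $1$, $2$ and $3$. Both means equal $2$.
- If $1<s\le3$, the sink receives $2$ at each of the steps $1,2,3$, so the overall mean is $2$. Only one unit of $P_2$ arrives at step $2$, so its mean exceeds $2$ and that of $P_1$ is below $2$.
- If $s>3$, then $P_1$ delivers everything by step $2$ and has mean below $2$, while $P_2$ has mean at least $2$.

So the averaged equilibria are exactly the splits with $s\le1$. Fix one and add the second group.

If this group puts a mass $s'>0$ on $P_2$, that traffic takes $\min(s',1)$ of the sink's supply at step $3$. The first group's mean on $P_1$ then exceeds $2$, while its mean on $P_2$ is still $2$. If $s'=0$, the second group arrives at step $4$ or later, while its probes on $P_2$ arrive at step $3$. Neither case is an averaged equilibrium. ∎

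## 4 IMPLEMENTATION

### Cost of the computation

A batch is stored as its mass, its labels and the numbers $z_i$, so paths are never enumerated.

**Theorem 4.1** *Under the hypotheses of Theorem 3.1, Algorithm 2 uses $O((K+mh)\,m\log m)$ arithmetic operations, comparisons and evaluations of the functions $S_j$. For trapezoidal diagrams with rational data, its bit complexity is polynomial in the input length and $h$.*

**Proof:** The labels are computed once per batch and once per hold. By Lemma 3.2(b), $\ell_v$ never decreases during the whole run. A hold strictly raises it to some $g_j$, and $g_j\le h$ because all cells are empty at step $h$. There are at most $m$ junctions, so at most $mh$ holds are set in total.

With Lemma 3.4, this gives at most $K+3mh$ runs of Dijkstra's algorithm, each costing $O(m\log m)$. Computing $\mathscr U$, (6) and (7) costs $O(m)$ per run.

The numbers $b_i$ and $g_j$ only move forward. Later batches do not change the flows into or out of $j$ before step $g_j$, so $\hat n_j(g_j)$ can be updated as $g_j$ advances. This costs $O(m)$ per batch plus $O(mh)$ in total.

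For the bit complexity, scale the priorities to integers. In a batch, the $z_i$ have as a common denominator the product of the numbers $A_v$ and a common denominator of $\beta$. They therefore have polynomial length.

Choose one tight inequality of (7) for each batch, using the active affine piece of $S_j$ if it is a supply constraint. The batch masses solve the resulting triangular linear system. It has order at most $K+2mh$, a positive diagonal and entries of polynomial length. By Cramer's rule the masses have polynomial length. So do the flows and contents, which are linear combinations of them. ∎

One aggregate simulation of the CTM over the same horizon already takes of order $mh$ operations. When $K=O(mh)$, the exact equilibrium therefore costs as many arithmetic operations as $O(m\log m)$ simulations.

### Example

Take the network of Proposition 3.1, but give cell $1$ finite storage, with $N_1=3$ and $S_1(n)=3-n$. The demand is $6$ at step $0$ and $2$ at step $1$. Table 1 lists the output of Algorithm 2.

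**TABLE 1: Batches of the equilibrium.**

| Batch | Mass | Departure step | Share on $P_1$ | Leaves the buffer | Enters the sink |
|---|---|---|---|---|---|
| 1 | 2 | 0 | 1 | 0 | 1 |
| 2 | 2 | 0 | 1/2 | 0 | 2 |
| 3 | 2 | 0 | 1 | 2 | 3 |
| 4 | 1 | 1 | 1 | 3 | 4 |
| 5 | 1 | 1 | 1 | 4 | 5 |

Batch 2 splits according to the merge priorities and fills cell $1$. For batch 3, Algorithm 1 first holds the merge until step $3$, which makes both paths used. Since $g_1=2$, it then holds the diverge until step $2$. This spillback delays $P_2$, which drops out of the used set. The traffic that waits for cell $1$ remains, as Lemma 3.1(b) guarantees.

## 5 CONCLUSION

The sequential solution of the DUE problem extends from parallel roads to all one-to-many and many-to-one CTM networks with exact FIFO, incremental transfer junctions and one-step free-flow cells. The construction is exact, and its cost is polynomial in the numbers of cells, demand groups and time steps. In such networks, later traffic can in general delay earlier traffic. It cannot do so once the earlier traffic is spread over all earliest routes in proportion to the junction priorities, with split ratios allowed to change within a step.

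We do not claim that the equilibrium is unique. Many-to-many demand, cells that take more than one step to cross at free flow, and convergence as the time step tends to zero are not covered.
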